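# The Complexity of Stable Systems: Optimal Smoothing Rates under a Bound on the Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smoothing $n$ noisy outputs of a linear time-invariant system when only a bound on its gain is known. Bartlett and Kulkarni showed that a bound on the $\ell_\infty$ gain gives squared error $O((\log n/n)^{1/3})$ for every bounded input. We determine how far this rate can be improved and how far the stability assumption can be weakened. For bounded i.i.d. noise with finite Fisher information and the worst bounded input, the minimax error under a unit bound on the $\ell_p$ gain has order
$$\sqrt{\min(q,\log n)}\;n^{1/q-1/2},\qquad q=\max\{p,\ p/(p-1)\},$$
with constants independent of $p\in[1,\infty]$. Least squares attains this rate. More generally, if gain is measured in any norm invariant under permutations and sign changes, the minimax error tends to zero if and only if the norm is not equivalent to $\ell_2$. If the gain is bounded only on inputs of duration $n$, we find the error for every such norm up to powers of $\log n$.

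## 1 Introduction

This paper asks when the stability of a linear system is enough to remove noise from its output. A known input $u$ drives an unknown causal system with impulse response $h$, and we observe $y_t=(h*u)_t+e_t$ for $t=0,\dots,n-1$. We want to estimate the noiseless outputs with small mean squared error. Bartlett and Kulkarni [1, Theorem 9] proved that this is possible for every bounded input, whatever the order of the system, given a bound on $\sum_j|h_j|$. That sum is the gain of the system when signals are measured in $\ell_\infty$. Other signal norms give weaker notions of stability, and we ask which of them also limit complexity, and by how much.

We first give an upper bound for least squares in terms of the distance of the signal norm from the Euclidean norm. It applies to every norm invariant under permutations and sign changes, and it allows modelling error. We then construct binary inputs, and families of systems with small gain, on which every estimator has large error. These lower bounds assume noise of finite Fisher information. For the $\ell_p$ gains the two bounds match, uniformly in $p$. In particular, for fixed $1<p<\infty$ the optimal rate is $n^{-|1/p-1/2|}$, with no logarithmic factor. Among all the norms we consider, $\ell_2$, whose gain is the $H_\infty$ norm, is the only one up to equivalence for which the worst-case error does not vanish.

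Our results are related to work on regression with constrained coefficients. For an $\ell_1$ ball of coefficients the rate $\sqrt{\log n/n}$ is well known [2, 3], with lower bounds under restricted isometry conditions of the kind that random convolutions satisfy [4]. We therefore do not regard the cases $p=1,\infty$ as new. For other $\ell_p$ gains, the upper bound also follows from Rademacher bounds for balls of coefficients [5]. The new parts are the matching lower bound and the results for general norms. The lower bound must use a convolution with a bounded input, and must stay within the systems of bounded gain, which form a much smaller set than the coefficient ball. It cannot be obtained from orthogonal designs, where the minimax rate for $1<p<2$ is faster [6] and least squares can be suboptimal [7]. Work on the identification of stable systems, such as [8], measures error in the system and relies on a suitable choice of input.

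We borrow three ideas. That arbitrary bounded frequency responses on a thin set can have small $\ell_p$ gain is classical in the theory of $\Lambda(q)$ sets (see [9]). Our estimates for random frequency sets follow Rudelson and Vershynin [10]. The statistical tool is the van Trees inequality [11].

## 2 Gains and Smoothing Problems

Sequences are indexed by the integers. We write $|x|_p$ for the $\ell_p$ norm, $\langle x,z\rangle=\sum_t x_tz_t$, $\tilde x_t=x_{-t}$, and $\|x\|_n^2=n^{-1}\sum_{t=0}^{n-1}x_t^2$. A sequence has *duration* $n$ if it vanishes outside $n$ consecutive times. A *system* is a real sequence $h$ with $h_j=0$ for $j<0$.

**Definition 1** *A signal norm $X$ is a norm $|\cdot|_X$ on finitely supported real sequences that is invariant under permutations and sign changes and gives the unit impulse norm 1. Its dual is $X^*$. The norm of an infinite sequence is the supremum of the norms of its truncations.*

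Signal norms are monotone in the absolute values of the coordinates. With $x$ ranging over nonzero sequences of duration $n$, define
$$a_n(X)=\max_x\frac{|x|_X}{|x|_\infty},\qquad b_n(X)=\max_x\frac{|x|_X}{|x|_2},\qquad D_n(X)=\frac{\sqrt n\,b_n(X)}{a_n(X)},$$
and let $\Delta_n(X)=\max\{D_n(X),D_n(X^*)\}$. Then $1\le D_n\le\sqrt n$, and $\Delta_n(\ell_p)=n^{|1/p-1/2|}$.

The number $a_n(X)$ is the norm of $n$ ones. Averaging over permutations gives $|x|_X\ge a_n(X)|x|_1/n$, with equality for $n$ ones. Hence
$$a_n(X)a_n(X^*)=n,\qquad D_n(X)D_n(X^*)=b_n(X)b_n(X^*).\tag{1}$$

**Definition 2** *The gain $G_X(h)$ is the supremum of $|h*x|_X/|x|_X$ over finitely supported $x\ne0$. The gain $G_{X,n}(h)$ is the same supremum over $x$ of duration $n$. The corresponding model classes are*
$$F_X=\{h:G_X(h)\le1\}\ \subseteq\ F_{X,n}=\{h:G_{X,n}(h)\le1\}.$$

Since $\langle h*x,z\rangle=\langle h*\tilde z,\tilde x\rangle$, we have $G_X=G_{X^*}$. For the same reason, if $x$ and $z$ have duration $n$ and $Y$ is either $X$ or $X^*$, then
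$$|\langle h*x,z\rangle|\le G_{X,n}(h)\,|x|_{Y^*}|z|_Y.\tag{2}$$

As in [1], the *empirical estimator* for a class $F$ returns the point nearest to $y$ in the closure of the set of output vectors of $F$. Inputs vanish before time 0.

**Definition 3** *The noise is regular if the $e_t$ are i.i.d., bounded and of mean zero, with an absolutely continuous density $\nu$ on $\mathbb R$ satisfying $J=\int(\nu')^2/\nu<\infty$. The minimax error of $F$ is*
$$R_n(F)=\sup_{u\in[-1,1]^n}\ \inf_{\hat f}\ \sup_{h\in F}\ E\|\hat f(h*u+e)-h*u\|_n^2,$$
*where the infimum is over all measurable maps $\hat f:\mathbb R^n\to\mathbb R^n$.*

An example of a regular density is $\nu_0(t)=\cos^2(\pi t/2)$ on $[-1,1]$, for which $J=\pi^2$. Other bounds on the gain and the input reduce to these by rescaling the noise.

Throughout, $c$, $C$ and $n_0$ are positive constants that depend at most on the noise distribution. They never depend on $p$ or $X$, and $c$ and $C$ may change from line to line.

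## 3 Smoothing with Bounded Gain

Let $\gamma$ be the sequence with entries $\gamma_j=\sqrt{1+\log(n/j)}$ for $1\le j\le n$, and set
$$\rho_n(X)=\min_{Y\in\{X,X^*\}}\frac{|\gamma|_Y}{\sqrt n\,b_n(Y)}.$$

**Theorem 4** *Suppose that the $e_t$ are independent with $Ee_t=0$ and $|e_t|\le M$, and that $\|u\|_n\le B$. Let $F$ be a convex class of systems satisfying $G_{X,n}(h)\le S$. For any $m\in\mathbb R^n$, let $\hat f$ be the empirical estimate from $y=m+e$. Then the excess error*
$$\|\hat f-m\|_n^2-\inf_{h\in F}\|h*u-m\|_n^2$$
*has expectation at most $18SBM\rho_n(X)$. With probability at least $1-\delta$, it is at most*
$$72SBM\rho_n(X)+\frac{64M^2}{n}\log\frac2\delta.$$
*Moreover, with an absolute constant $C$ and $q=\max\{p,p/(p-1)\}$,*
$$\rho_n(X)\le\frac{1+\sqrt{1+2\log\Delta_n(X)}}{\Delta_n(X)},\qquad \rho_n(\ell_p)\le C\sqrt{\min(q,1+\log n)}\;n^{1/q-1/2}.\tag{3}$$

The theorem uses more than the size of the impulse response. For instance, let $|x|_X=\sum_j x_j^*/\sqrt j$, where $x_j^*$ is the $j$-th largest absolute entry. On flat sequences this norm is within a factor of 2 of $\ell_2$, so the constraint $|h|_X\le1$ allows all $2^n$ responses with $n$ entries $\pm1/(2\sqrt n)$. Nevertheless $\rho_n(X)=O(1/\sqrt{\log n})$. The proof tests the system on the signal for which the norm is least Euclidean, with random signs.

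**Proof:** Let $Y$ be $X$ or $X^*$, and put $b=b_n(Y)$. By duality there is an $x$ supported on $\{0,\dots,n-1\}$ with $|x|_{Y^*}=1$ and $|x|_2=b$. Let $x^\epsilon$ be $x$ with independent random signs. Extend $u$ and $e$ by zero, and put $z=e*\tilde u*x^\epsilon$. Averaging over the signs gives
$$E_\epsilon\langle h*x^\epsilon,z\rangle=b^2\langle h,e*\tilde u\rangle=b^2\langle h*u,e\rangle.$$
Split $z$ into three consecutive pieces $z^1,z^2,z^3$ of duration $n$. By (2),
$$\sup_{h\in F}\langle h*u,e\rangle\le Sb^{-2}\sum_{i=1}^3E_\epsilon|z^i|_Y.$$

Fix the signs and let $v=M|\tilde u*x^\epsilon|_2$, which we may assume is positive. By Hoeffding's lemma, each $z_t$ is sub-Gaussian with variance proxy $v^2$. So the average $V$ of $\exp(z_t^2/4v^2)$ over the $n$ times in one piece satisfies $V\ge1$ and $EV\le\sqrt2$. The $j$-th largest absolute entry of that piece is at most
$$2v\sqrt{\log(nV/j)}\le2v\sqrt V\,\gamma_j.$$
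Thus $E_e|z^i|_Y\le3v|\gamma|_Y$. Since $E_\epsilon v^2\le M^2B^2nb^2$, the better choice of $Y$ gives
$$E\sup_{h\in F}\frac1n\langle h*u,e\rangle\le9SBM\rho_n(X).\tag{4}$$

Let $\mathcal K$ be the closure of the convex set of outputs, and let $f^*$ be its nearest point to $m$. Convexity gives $\|f^*-y\|_n^2\ge\|\hat f-y\|_n^2+\|\hat f-f^*\|_n^2$. The excess error is therefore at most
$$Z(e)=\max_{f\in\mathcal K}\Big(\frac2n\langle f-f^*,e\rangle-\|f-f^*\|_n^2\Big),$$
and (4) gives $EZ\le18SBM\rho_n(X)$.

Moving the maximizer $f$ towards $f^*$ cannot increase the objective, so $\|f-f^*\|_n^2\le Z(e)$. For any $e'$ we then have $Z(e)\le Z(e')+2\sqrt{Z(e)}\|e-e'\|_n$, and hence
$$Z(e)\le2Z(e')+4\|e-e'\|_n^2.$$
The set $\{Z\le2EZ\}$ is convex and has probability at least $1/2$. By Talagrand's convex distance inequality [12], the Euclidean distance from $e$ to this set exceeds $2Mt$ with probability at most $2\exp(-t^2/4)$. This gives the probability bound.

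For (3), take $t^2=1+2\log D_n(Y)$. Comparison with an integral gives
$$\sum_j(\gamma_j-t)_+^2\le\sum_j(\gamma_j^2-t^2)_+\le n/D_n(Y)^2.$$
It follows that $|\gamma|_Y\le ta_n(Y)+b_n(Y)\sqrt n/D_n(Y)=(t+1)a_n(Y)$, which proves the first inequality. The second follows from $b_n(\ell_q)=1$, $|\gamma|_\infty^2=1+\log n$, and $|\gamma|_q^q\le n\int_0^1(1+\log(1/s))^{q/2}ds\le n(Cq)^{q/2}$. ∎

## 4 Lower Bounds from Sparse Spectra

In this section we construct inputs and systems from a common set of frequencies. From now on $n\ge n_0$ and $L=\log n$. Let $N$ be the largest odd integer at most $n/2$, so that $2N\le n\le3N$, and let $N'=(N-1)/2$.

For a set $\Lambda\subseteq\{1,\dots,N'\}$ of size $k$, define unit vectors in $\mathbb R^{2k}$ by
$$\varphi_j=k^{-1/2}\big(\cos(2\pi lj/N),\ \sin(2\pi lj/N)\big)_{l\in\Lambda}.$$
Their inner products are $\langle\varphi_i,\varphi_j\rangle=\Gamma(i-j)$, where
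$$\Gamma(j)=\frac1k\sum_{l\in\Lambda}\cos(2\pi lj/N),\qquad\sum_{j=0}^{N-1}\Gamma(j)^2=\frac N{2k}.\tag{5}$$
Let $\xi\in\mathbb R^{2k}$ have independent coordinates, either all standard normal or all with density $\nu_0$. Put $g_j=\langle\varphi_j,\xi\rangle$.

**Theorem 5** *Suppose that the noise is regular. Let $\psi$ be a nondecreasing Lipschitz function with $E\psi'(g_j)=\alpha>0$ for all $j$, and with*
$$\sum_{i,j=0}^{N-1}E[\psi'(g_i)\psi'(g_j)]\,\Gamma(i-j)^2\le\frac{2\alpha^2N^2}k.\tag{6}$$
*Let $A>0$, and let $w_0,\dots,w_{N-1}\in[0,1]$ have sum at least $N/2$. Define a random system by*
$$h_j=\frac A{\alpha N}\,w_j\psi(g_j)\quad(0\le j<N),$$
*with $h_j=0$ otherwise. If always $|h|_\infty\le1$, and $\Pr(h\notin F)\le n^{-4}$, then*
$$R_n(F)\ge c\min\Big(\frac{A^2}k,\frac kn\Big)-\frac4{n^2}.$$
*The bound holds with inputs restricted to $\{-1,1\}^n$.*

The proof uses the following form of the van Trees inequality (see [11]). Here $\|\cdot\|_*$ is the sum of the singular values, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

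**Lemma 6** *Suppose that the noise is regular, that $v:\mathbb R^{2k}\to\mathbb R^n$ is Lipschitz with Jacobian $Dv$, and that $\hat f$ is a bounded measurable function of $v(\xi)+e$. Then*
$$\|E\,Dv\|_*^2\le E|\hat f-v|_2^2\,\big(2\pi^2k+J\,E\|Dv\|_{\rm HS}^2\big).$$

**Proof:** Let $s$ have coordinates $-\nu'(e_t)/\nu(e_t)$, and let $\sigma$ be the corresponding score vector of $\xi$. The function $a(\xi)=E[\hat f-v\mid\xi]$ is Lipschitz. Since $Es=0$, its Jacobian is $E[(\hat f-v)s^\top\mid\xi]Dv-Dv$. Integration by parts gives $E\,Da=E[a\sigma^\top]$, so
$$E\,Dv=E\big[(\hat f-v)(Dv^\top s-\sigma)^\top\big].$$
Take $\|\cdot\|_*$ of both sides and apply Cauchy–Schwarz. The result follows because $s$ is independent of $\xi$, $Ess^\top=JI$ and $E|\sigma|_2^2\le2\pi^2k$. ∎

**Proof: (of Theorem 5)** Let $\zeta\in\mathbb R^{2k}$ be an independent standard normal vector, and use the input
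$$u_t=\operatorname{sign}\langle\varphi_t,\zeta\rangle,\qquad0\le t<n.$$
It has period $N$. Two standard normal variables with correlation $r$ have signs with correlation $(2/\pi)\arcsin r$. Therefore $0\le\Gamma(i-j)\,Eu_iu_j\le\Gamma(i-j)^2$.

Let $v(\xi)$ be the vector of the first $n$ outputs. Row $t$ of $Dv$ is
$$\frac A{\alpha N}\sum_{j=0}^{\min(t,N-1)}w_j\psi'(g_j)u_{t-j}\varphi_j.$$
Since $\psi'\ge0$, condition (6) gives
$$E_{u,\xi}\|Dv\|_{\rm HS}^2\le2nA^2/k.\tag{7}$$

Rows $N,\dots,2N-1$ of $E_\xi Dv$ form the matrix $(A/N)\,U\operatorname{diag}(w)\Phi$. Here $U$ is circulant, with eigenvalues $\hat u(l)=\sum_{t=0}^{N-1}u_t\exp(-2\pi\mathrm ilt/N)$. The matrix $\Phi$ has rows $\varphi_j$, and is $\sqrt{N/2k}$ times an isometry onto the real sequences with frequencies in $\pm\Lambda$.

In the Fourier basis, the diagonal entries of $U\operatorname{diag}(w)$ are $\hat u(l)N^{-1}\sum_jw_j$. The norm $\|\cdot\|_*$ of a matrix is at least the sum of the moduli of its diagonal entries, and does not increase when rows are deleted. Hence
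$$\|E_\xi Dv\|_*\ge\frac AN\sqrt{\frac N{2k}}\sum_{l\in\Lambda}|\hat u(l)|.$$

Write $c_t=\cos(2\pi lt/N)$, and let $\zeta_l$ be the coordinate of $\zeta$ that multiplies this cosine. The arcsine formula gives
$$E|\hat u(l)|\ge E\Big[\operatorname{sign}(\zeta_l)\sum_{t=0}^{N-1}c_tu_t\Big]=\frac2\pi\sum_{t=0}^{N-1}c_t\arcsin\frac{c_t}{\sqrt k}\ge\frac N{\pi\sqrt k}.$$
Thus $E_u\|E_\xi Dv\|_*\ge A\sqrt N/(\pi\sqrt2)$.

Now choose any estimator for each of the finitely many inputs. The outputs lie in $[-n,n]^n$, so we may clip the estimates to this cube. Apply Lemma 6 for each $u$, and average using Cauchy–Schwarz and (7). This gives
$$E\|\hat f-v\|_n^2\ge\frac{A^2N/(2\pi^2n)}{2\pi^2k+2JnA^2/k}\ge c\min\Big(\frac{A^2}k,\frac kn\Big).$$
The event $h\notin F$ contributes at most $4n^2\cdot n^{-4}$ to the left side, which proves the theorem. ∎

To control the gain of these systems, we choose $\Lambda$ at random. For $x,z\in\mathbb C^N$, define $\hat x$ in the same way as $\hat u$, and let
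$$|x|_\Lambda^2=\sum_{l\in\pm\Lambda}|\hat x(l)|^2,\qquad W(x,z)=\sum_{l\in\pm\Lambda}\eta_l\,\hat x(l)\overline{\hat z(l)}.$$
Here $\eta_{\pm l}=\xi_l\mp\mathrm i\xi_l'$, where $\xi_l,\xi_l'$ are the cosine and sine coordinates of $\xi$ at frequency $l$. Parseval's identity gives $|x|_\Lambda\le\sqrt N|x|_2$. The next lemma adapts the argument of [10].

**Lemma 7** *For $N^{1/3}\le K\le N/4$, there is a set $\Lambda$ with $K/2\le k\le2K$ and the following properties.*

1. *$|\Gamma(j)|\le L/\sqrt k$ for $0<|j|<N$.*
2. *$|x|_\Lambda\le C(\sqrt k\,|x|_2+L^2|x|_1)$ for all $x\in\mathbb C^N$.*
3. *Suppose that $\xi$ has coordinates with density $\nu_0$, and fix $r>0$. With probability at least $1-n^{-4}$, we have $|W(x,z)|\le CL^2r$ for all $x,z$ with $|x|_1,|z|_1\le1$ and $|x|_\Lambda,|z|_\Lambda\le r$.*

**Proof:** Give the unit $\ell_1$ ball of $\mathbb C^N$ the metric $d(x,x')=\max_l|\hat x(l)-\hat x'(l)|$, and let $\mathcal N(\epsilon)$ be its covering number. We bound this by Maurey's method. Each point of the ball is the mean of a random vector that is either zero or a coordinate vector multiplied by $\pm\sqrt2$ or $\pm\sqrt2\,\mathrm i$. By Hoeffding's inequality and a union bound over $l$, some average of $\lceil CL/\epsilon^2\rceil$ such vectors is within $\epsilon$ of the point. So $\log\mathcal N(\epsilon)\le CL^2/\epsilon^2$. For $\epsilon\le1/N$ we use the volume bound $\log\mathcal N(\epsilon)\le2N\log(3/\epsilon)$. Together these give
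$$\int_0^2\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le CL^2.$$

Dudley's inequality [13, Section 8.1] now has the following consequence. Consider a process indexed by a subset of the ball, or of its square, that contains zero. Suppose it vanishes at zero and has sub-Gaussian increments with respect to $r$ times the metric. Then its largest modulus has expectation at most $CrL^2$, and is at most $Cr(L^2+t)$ with probability at least $1-4\exp(-t^2)$.

On the set in property 3, the $\ell_2(\pm\Lambda)$ distance between $\hat x\overline{\hat z}$ and $\hat x'\overline{\hat z'}$ is at most $r(d(x,x')+d(z,z'))$. Taking $t=L^2$ proves property 3 for every $\Lambda$.

Next, include each frequency in $\Lambda$ independently with probability $K/N'$. For $0<|j|<N$ we have $\sum_{l=1}^{N'}\cos(2\pi lj/N)=-1/2$. By Bernstein's inequality, with probability at least $3/4$ we have both $K/2\le k\le2K$ and $k|\Gamma(j)|\le C\sqrt{KL}$ for all these $j$. This implies property 1.

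Finally, let $r$ be the supremum of $|x|_\Lambda$ over the set $\{|x|_1\le1,\ |x|_2\le L^2/\sqrt K\}$. This set is closed under conjugation, so $r^2\le2\sup_x\sum_{l\in\Lambda}|\hat x(l)|^2$. For each fixed $x$ the sum has mean at most $3L^4$. Symmetrization with random signs $\epsilon_l$, followed by Dudley's inequality conditional on $\Lambda$, gives
$$Er^2\le6L^4+4E\sup_x\Big|\sum_{l\in\Lambda}\epsilon_l|\hat x(l)|^2\Big|\le6L^4+CL^2Er.$$
So $r\le CL^2$ with probability at least $3/4$. Property 2 follows by homogeneity. ∎

## 5 Applications to Stable Systems

We first determine the minimax error for the $\ell_p$ gains.

**Theorem 8** *Suppose that the noise is regular. For all $n\ge n_0$ and $1\le p\le\infty$, with $q=\max\{p,p/(p-1)\}$,*
$$c\sqrt{\min(q,\log n)}\;n^{1/q-1/2}\ \le\ R_n(F_{\ell_p})\ \le\ C\sqrt{\min(q,\log n)}\;n^{1/q-1/2}.$$
*The empirical estimator attains the upper bound. The lower bound holds with a binary input and impulse responses of length at most $n/2$.*

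The proof uses two families of systems. The first, which we call the *linear family*, gives the power of $n$. The second has sparse impulse responses and gives the dependence on $q$.

For the linear family, let $\xi$ have coordinates with density $\nu_0$, and take
$$\psi(t)=t,\qquad w_j=\Big(1-\frac{|j-N'|}{N'+1}\Big)_+.$$
Then $\alpha=1$, $\sum_jw_j\ge N/2$, and (6) follows from (5). Also $|h|_\infty\le A\sqrt{2k}/N\le1$ whenever $A\le\sqrt N$.

For a finitely supported sequence $x$, let $x^\theta\in\mathbb C^N$ be obtained by multiplying $x_t$ by $\exp(-\mathrm i\theta t)$ and summing over each residue class modulo $N$. For every integer $j$, the weight $w_j$ is the average of $\exp(\mathrm i\theta(j-N'))$ under the Fejér kernel, which is a probability density in $\theta$. Expanding $g_j$ in exponentials therefore gives
$$|\langle h*x,z\rangle|\le\frac A{2N\sqrt k}\sup_\theta|W(x^\theta,z^\theta)|.\tag{8}$$

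**Proof: (of Theorem 8)** The upper bound is Theorem 4. For the lower bound, duality lets us assume $p\le2$. Put $\beta=1/p-1/2=1/2-1/q$.

We use two elementary facts. First, if $h$ has duration $N$, then $G_{\ell_p}(h)\le2G_{\ell_p,N}(h)$. Indeed, if the input is split into blocks of length $N$, each output depends on at most two blocks. Second, if $x=x'+x''$, where $x'$ consists of the $s$ largest entries in modulus, then
$$|x''|_2\le s^{-\beta}|x|_p,\tag{9}$$
because $|x''|_\infty\le s^{-1/p}|x|_p$.

**1. The case $q<100$.** Use the linear family, with $\Lambda$ from Lemma 7 for $K=N^{1-\beta}/4$. We claim that
$$|x|_\Lambda\le C\sqrt k\,|x|_p\qquad\text{for all }x\in\mathbb C^N.\tag{10}$$
Assume $|x|_p=1$, so that $|x|_2\le1$. If $\beta\ge1/4$, then $L^2|x|_1\le L^2N^{1/2-\beta}\le C\sqrt k$, and property 2 gives (10).

If $\beta<1/4$, split $x$ as in (9) with $s=\lceil k/L^4\rceil\ge\sqrt N$. Since $|x'|_1\le\sqrt s$, property 2 gives $|x'|_\Lambda\le C\sqrt k$. Also
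$$|x''|_\Lambda\le\sqrt N\,s^{-\beta}\le N^{(1-\beta)/2}\le C\sqrt k.$$
This proves (10).

Since $|\eta_l|\le\sqrt2$, we always have $|W(x,z)|\le\sqrt{2N}\,|x|_\Lambda|z|_2$. Apply (8) and (10) with $x$ of duration $N$ and $z$ of duration $2N$. We obtain $|h*x|_2\le CAN^{-1/2}|x|_p$, and so
$$|h*x|_p\le(2N)^\beta|h*x|_2\le CAN^{\beta-1/2}|x|_p.$$
With $A=cN^{1/2-\beta}$, every system of the family lies in $F_{\ell_p}$. Both $A^2/k$ and $k/n$ are at least $cn^{-\beta}$, so Theorem 5 gives the result.

**2. The case $q\ge100$.** Put $\tau=\sqrt{\min(q,L)}/10\ge1$, and take $\Lambda$ from Lemma 7 for $K=\tau N^{1/2+1/q}$. Let $\xi$ be normal, let $w_j=1$, and let
$$\psi(t)=\operatorname{sign}(t)\min\{1,(|t|-\tau)_+\}.$$
Each $g_j$ is standard normal. Define $\lambda$ by $\Pr(|g_j|>\tau)=\tau\lambda$. For $t\ge0$ we have $\Pr(|g_j|>\tau+t)\le\tau\lambda\exp(-\tau t)$, so
$$\alpha\ge\tau\lambda/2,\qquad E|\psi(g_j)|\le\lambda.$$
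The lower bound on normal tails gives $\lambda\ge c\exp(-\tau^2)$. Hence
$$\lambda\ge cn^{-1/100},\qquad\lambda^{1/q}\ge c.\tag{11}$$

For any square integrable function $a$, the Hermite expansion gives Gebelein's inequality,
$$|\operatorname{Cov}(a(g_i),a(g_j))|\le|\Gamma(i-j)|\operatorname{Var}a(g_0).\tag{12}$$
Apply this to the indicator function $\psi'$. For distinct $i,j\in\{0,\dots,N-1\}$, property 1 and (11) give $E\psi'(g_i)\psi'(g_j)\le\alpha^2+\alpha L/\sqrt k\le2\alpha^2$. By (5), the sum in (6) is at most $\alpha N+\alpha^2N^2/k$. Since $k\le\alpha N$, condition (6) holds.

It remains to bound the gain. Let $f_j=\psi(g_j)$ for $0\le j<N$, and $f_j=0$ otherwise. The map $\xi\mapsto(g_0,\dots,g_{N-1})$ has Lipschitz constant $\sqrt{N/2k}$. So $|f|_1$ and each autocorrelation $\sum_jf_jf_{j+t}$ have Lipschitz constant at most $2N/\sqrt k$. For $t\ne0$, the mean of the autocorrelation has modulus at most $NL/\sqrt k$, by (12) and the oddness of $\psi$.

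By Gaussian concentration, all these quantities are within $NL/\sqrt k$ of their means, except with probability at most $2N\exp(-L^2/8)\le n^{-4}$. On this event, (11) and $k\ge\sqrt N/2$ give
$$|f|_2^2\le|f|_1\le2\lambda N,\qquad\Big|\sum_jf_jf_{j+t}\Big|\le\lambda N^{4/5}\quad(t\ne0).$$
Consequently, for all finitely supported real or complex $x$,
$$|f*x|_1\le2\lambda N|x|_1,\qquad|f*x|_2^2\le\lambda N\big(2|x|_2^2+N^{-1/5}|x|_1^2\big).\tag{13}$$

Let $x$ have duration $N$ and $|x|_p=1$. Split it as in (9) with $s=\lceil N^{1/5}\rceil$. On sequences supported on the support of $x'$, convolution with $f$ has $\ell_1$ operator norm at most $4\lambda N$ and $\ell_2$ operator norm at most $(4\lambda N)^{1/2}$, by (13). The Riesz–Thorin theorem gives
$$|f*x'|_p\le(4\lambda N)^{1/p}.$$
For the remainder we have $|x''|_2\le N^{-\beta/5}\le N^{-0.09}$ and $N^{-1/10}|x''|_1\le N^{1/q-1/10}\le N^{-0.09}$. So (13) and (11) give
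$$|f*x''|_p\le(2N)^\beta\cdot2\sqrt{\lambda N}\,N^{-0.09}\le C(\lambda N)^{1/p}.$$

Combining these bounds,
$$G_{\ell_p}(h)\le\frac{CA(\lambda N)^{1/p}}{\tau\lambda N}=\frac{CA}{\tau(\lambda N)^{1/q}}\le\frac{CA}{\tau N^{1/q}}.$$
Take $A=c\tau N^{1/q}$. Then $h\in F_{\ell_p}$ with probability at least $1-n^{-4}$, and always $|h|_\infty\le A/(\alpha N)\le1$. Both $A^2/k$ and $k/n$ are at least $c\tau n^{1/q-1/2}$, so Theorem 5 completes the proof. ∎

For fixed $1<p<2$, an input with a flat spectrum cannot give this lower bound. Suppose that $|\sum_tu_t\exp(\mathrm i\theta t)|^2\le\kappa n$ for all $\theta$. Every $h\in F_{\ell_p}$ has $|h|_p\le1$, so by (9), keeping its $s$ largest coefficients changes the output by at most $\kappa s^{-2\beta}$ in squared error. The standard sparse oracle inequality [14, Chapter 3] then gives an estimator with error at most $C(\kappa s^{-2\beta}+s\log n/n)$. If $\kappa=O(\log n)$, the best $s$ gives $n^{-p\beta}$ up to logarithmic factors. This is smaller than the worst-case rate $n^{-\beta}$ by a power of $n$.

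The next theorem shows that $\Delta_n$ determines the error, up to logarithmic factors, for every signal norm. Its lower bound is for $F_{X,n}$, since $\Delta_n(X)$ describes the norm only on signals of duration $n$.

**Theorem 9** *Suppose that the noise is regular. For every signal norm $X$ and all $n\ge n_0$, with $\Delta=\Delta_n(X)$,*
$$\frac c{\Delta\log^2n+\log^8n}\ \le\ R_n(F_{X,n})\ \le\ \frac{C\sqrt{1+\log\Delta}}\Delta.$$

**Proof:** The upper bound is Theorem 4. For the lower bound, use the linear family with $K=n/(\Delta L^2)$. This is in the range of Lemma 7, since $1\le\Delta\le\sqrt n$.

Let $x$ and $z$ have duration $n$, with $|x|_X\le1$ and $|z|_{X^*}\le1$. By duality, $x/a_n(X^*)$ and $z/a_n(X)$ have $\ell_1$ norm at most 1 and $\ell_2$ norm at most $\Delta/\sqrt n$. Passing from $x$ to $x^\theta$ does not increase the $\ell_1$ norm, and multiplies the $\ell_2$ norm by at most $\sqrt3$. By property 2, both $x^\theta/a_n(X^*)$ and $z^\theta/a_n(X)$ have $|\cdot|_\Lambda$ at most
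$$r=C\big(\Delta\sqrt{k/n}+L^2\big).$$

Property 3 and (1) show that, with probability at least $1-n^{-4}$, we have $|W(x^\theta,z^\theta)|\le CnL^2r$ for all such $x,z$ and all $\theta$. The output $h*x$ is the sum of two pieces of duration $n$, so on this event (8) gives
$$G_{X,n}(h)\le CAL^2r/\sqrt k.$$
Take $A=c\sqrt k/(L^2r)$. Then $A^2/k\ge c/(\Delta L^2+L^8)$ and $k/n\ge c/(\Delta L^2)$, and Theorem 5 gives the result. ∎

We do not know the best logarithmic factors in the lower bound of Theorem 9. They are not needed to decide when the error vanishes, and our last theorem settles this for the gain over all inputs.

**Theorem 10** *Suppose that the noise is regular and that $X$ is a signal norm. If $X$ is not equivalent to $\ell_2$, then $R_n(F_X)\to0$, and the expected excess error of the empirical estimator tends to zero uniformly over inputs in $[-1,1]^n$ and all targets. If $X$ is equivalent to $\ell_2$, then $\liminf_nR_n(F_X)>0$.*

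**Proof:** For $x$ of duration $n$, we have $|x|_2/b_n(X^*)\le|x|_X\le b_n(X)|x|_2$. Both $b_n(X)$ and $b_n(X^*)$ are nondecreasing and at least 1. If $X$ is not equivalent to $\ell_2$, their product therefore tends to infinity. By (1), so does $\Delta_n(X)$, and Theorem 4 applies.

If $X$ is equivalent to $\ell_2$, then $G_X\le\kappa G_{\ell_2}$ for some constant $\kappa\ge1$. Use part 1 of the proof of Theorem 8 with $p=2$ and with $A$ divided by $\kappa$. Every system of that family lies in $F_X$, and Theorem 5 gives $R_n(F_X)\ge c/\kappa^2-4/n^2$. ∎

## References

[1] P.L. Bartlett and S.R. Kulkarni. The complexity of model classes and smoothing noisy data. In *Proc. 35th IEEE CDC*, 1996.

[2] A. Juditsky and A. Nemirovski. Functional aggregation for nonparametric regression. *Annals of Statistics*, 28:681–712, 2000.

[3] G. Raskutti, M.J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994, 2011.

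[4] F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67:1877–1904, 2014.

[5] S.M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In *Advances in Neural Information Processing Systems 21*, 2008.

[6] D.L. Donoho and I.M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99:277–303, 1994.

[7] L. Aolaritei, M.I. Jordan, R. Pathak, and A. Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354, 2025.

[8] S. Tu, R. Boczar, A. Packard, and B. Recht. Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791, 2017.

[9] J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Mathematica*, 162:227–245, 1989.

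[10] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61:1025–1045, 2008.

[11] R.D. Gill and B.Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[12] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] P. Rigollet and J.-C. Hütter. High-dimensional statistics. arXiv:2310.19244, 2023.
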